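# A Short Convergence Proof for Stochastic Kernel PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang, Yi, Jin, and Zhou (2016) solve kernel Principal Component Analysis (PCA) by stochastic proximal gradient descent. Their main theorem bounds the error of the last iterate with high probability, for step sizes $2/t$ and unbiased estimates of the kernel matrix whose Frobenius norm is at most $C$. We give a short proof of this theorem in which the only tail bound used is Markov's inequality. After a rescaling, the expected hyperbolic cosine of the error grows by at most a fixed factor per iteration, because a convex function lies below its chords. Under the same assumptions, and for each fixed number of iterations $T\ge2$, the proof bounds the squared error by $32C^2\log(2/\delta)/T$ with probability at least $1-\delta$. This implies the original bound with its constants, and contains neither its rank term nor its $\log\log T$ factor.

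## Introduction

Kernel PCA extracts nonlinear features from $n$ examples through the leading eigenpairs of an $n\times n$ kernel matrix $K$ (Schölkopf, Smola, and Müller 1998). When $n$ is large, even storing $K$ is impractical. Zhang et al. (2016) therefore estimate a matrix $\widehat K$ from which those eigenpairs can be read off, by running Stochastic Proximal Gradient Descent (SPGD) on low-rank random estimates of $K$. Their main theorem is a high-probability bound on the distance from the last iterate to $\widehat K$.

The difficulty in proving such a bound is a feedback effect. In the recursion for the squared error, the noise is multiplied by the current error, which is the very quantity to be controlled. The closest existing proofs take one of two routes. The first keeps this recursion and resolves the feedback, either with a variance-sensitive martingale inequality (Rakhlin, Shamir, and Sridharan 2012) or with a recursion between moment generating functions (Harvey et al. 2019). The second estimates the mean error and the influence of each sample separately, and joins them by a concentration inequality (Frikha and Menozzi 2012).

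We take a shorter route, using the potential that Pinelis (1994) employed for vector martingales. It rests on the following observation:

> Adding centered noise of norm at most $b$ to a vector multiplies the hyperbolic cosine of its norm by at most $\cosh b$ on average, however long the vector is. Shortening the vector afterwards can only help.

The rescaled error of SPGD evolves by exactly these two operations. Since the factor $\cosh b$ does not depend on the error, there is no feedback to resolve. We multiply the factors and apply Markov's inequality once.

For bounded unbiased estimates and step sizes $2/t$, this gives a squared error of order $\log(1/\delta)/T$ at any fixed time $T\ge2$. The same order can be reached with the tools of Harvey et al. (2019), and both of our lemmas have precedents, which we identify below. The contribution is the short argument that results from combining them.

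## Related Work

We discuss earlier high-probability analyses first, and then the origin of our ingredients.

### High-Probability Bounds for Stochastic Optimization

Three techniques are most relevant to the last iterate in strongly convex problems.

1. Rakhlin, Shamir, and Sridharan (2012) unroll the recursion for the squared error. They control the resulting martingale by a Freedman-type inequality with a union bound over scales of its variance, and finish by induction over time. Zhang et al. (2016) defer their proof to a supplement, and describe it as building on this analysis and on concentration inequalities.
2. Harvey et al. (2019, Theorem 4.1) bound nonnegative processes satisfying $Y_{t+1}\le\alpha_tY_t+\beta_tw_t\sqrt{Y_t}+\gamma_t$, where $w_t$ is bounded and conditionally centered. This removes the $\log\log T$ factor, and Cutler, Drusvyatskiy, and Harchaoui (2021) carry the technique over to proximal methods. It is the simplest earlier route that we know. One puts the normalized squared error into the above form and applies Hoeffding's lemma to the middle term. That step changes the argument of the moment generating function, so an induction over a suitable interval of arguments is then needed.
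3. Frikha and Menozzi (2012) treat Robbins–Monro schemes driven by independent samples. They use one recursion for the mean error, another for the Lipschitz dependence on each sample, and a concentration bound for the Doob martingale.

More recently, Pham, Rinaldo, and Sarkar (2025) obtained time-uniform bounds from a maximal inequality and a stitching argument. Chandak (2026) gave an elementary analysis of contractive iterations in arbitrary norms, using auxiliary iterates, the Azuma–Hoeffding inequality, and union bounds. The latter analysis has no proximal step, and its bound includes a logarithm of the dimension and of time. All these works cover situations that we do not consider, and our comparison concerns only the theorem of Zhang et al. (2016).

### Proximal Steps and Radial Potentials

Lemma 1 below is the usual nonexpansiveness estimate for a proximal step, as found in analyses in expectation (Garrigos and Gower 2023, proof of Theorem 12.9). The weights $t(t-1)$ are also standard for step sizes of this kind (Rakhlin, Shamir, and Sridharan 2012).

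The potential $\cosh\|\cdot\|$ comes from Pinelis (1994), who bounds its growth through second derivatives in smooth Banach spaces. His martingale inequality does not apply as stated, since the rescaled error of SPGD need not be a martingale. In Lemma 2 we bound the growth by applying the chord argument of Hoeffding (1963) to the squared norm. An essentially equivalent reduction to parallel vectors is used in online learning (McMahan and Orabona 2014; Orabona and Pál 2016, the "Extremes" lemma). Finally, Liu, Jafarpour, and Chen (2024) pass a different radial potential, a spherical average of exponentials, through Lipschitz dynamics.

## Algorithm

We recall the problem and the method of Zhang et al. (2016), and then state the guarantee.

### Kernel PCA as a Composite Problem

Throughout, $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_*$ is the nuclear norm, and $\log$ is the natural logarithm. For $\tau>0$, let

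$$
\mathcal D_\tau[Y]=\operatorname*{argmin}_{Z\in\mathbb R^{n\times n}}\ \frac12\|Z-Y\|_F^2+\tau\|Z\|_*. \tag{1}
$$

This is the operator that replaces each singular value $\sigma$ of $Y$ by $\max(\sigma-\tau,0)$ (Cai, Candès, and Shen 2010, Theorem 2.1). Given $\lambda>0$, the target is $\widehat K=\mathcal D_\lambda[K]$. It retains the eigenvectors of $K$ whose eigenvalues exceed $\lambda$, and lowers those eigenvalues by $\lambda$.

### The SPGD Iteration

In round $t$, the algorithm draws a random matrix $\xi_t\in\mathbb R^{n\times n}$ such that

$$
\mathrm E[\xi_t\mid\xi_1,\ldots,\xi_{t-1}]=K. \tag{2}
$$

Independent copies of an unbiased estimate of $K$, as used by Zhang et al. (2016), are a special case. Starting from $Z_1=0$, it sets

$$
Z_{t+1}=\mathcal D_{\eta_t\lambda}\big[(1-\eta_t)Z_t+\eta_t\xi_t\big],\qquad \eta_t=\frac2t. \tag{3}
$$

### Theoretical Guarantee

**Theorem 1** *Suppose that (2) holds and that $\|\xi_t\|_F\le C$ almost surely for all $t$, where $C>0$. Fix $T\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the iteration (3) satisfies*

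$$
\|Z_{T+1}-\widehat K\|_F^2\le\frac{32C^2}{T}\log\frac2\delta, \tag{4}
$$

*and consequently, with $r_t=\mathrm{rank}(Z_t)$,*

$$
\|Z_{T+1}-\widehat K\|_F^2\le\frac8T\left[C\lambda\max_{t\in[T]}\sqrt{r_t}+C^2\left(8+6\log\frac{\lceil2\log_2T\rceil}{\delta}\right)\right]. \tag{5}
$$

Inequality (5) is Theorem 1 of Zhang et al. (2016). The condition $T\ge2$ is implicit there, since the right-hand side is undefined at $T=1$. Like the original, our statement concerns a fixed $T$.

## Analysis

We prove one lemma for the proximal step and one for the noise, and then combine them. Write $\Delta_t=Z_t-\widehat K$.

### The Proximal Step

**Lemma 1** *For every $t\ge1$,*

$$
\|\Delta_{t+1}\|_F\le\|(1-\eta_t)\Delta_t+\eta_t(\xi_t-K)\|_F.
$$

*Proof.* By the optimality condition for (1), the matrices

$$
G=\frac{(1-\eta_t)Z_t+\eta_t\xi_t-Z_{t+1}}{\eta_t}\qquad\text{and}\qquad\widehat G=K-\widehat K
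$$

are subgradients of $\lambda\|\cdot\|_*$ at $Z_{t+1}$ and $\widehat K$, respectively. Adding the two subgradient inequalities between these points gives $\langle G-\widehat G,\Delta_{t+1}\rangle\ge0$. Moreover,

$$
\eta_t(G-\widehat G)=(1-\eta_t)\Delta_t+\eta_t(\xi_t-K)-\Delta_{t+1}.
$$

Hence $\|\Delta_{t+1}\|_F^2\le\langle(1-\eta_t)\Delta_t+\eta_t(\xi_t-K),\Delta_{t+1}\rangle$, and the claim follows from the Cauchy–Schwarz inequality. $\square$

### The Noise

**Lemma 2** *Let $W$ be a fixed matrix, and let $X$ be a random matrix with $\mathrm E[X]=0$ and $\|X\|_F\le b$ almost surely. Then*

$$
\mathrm E\big[\cosh\|W+X\|_F\big]\le\cosh\|W\|_F\cdot\cosh b.
$$

*Proof.* The function $g(u)=\cosh\sqrt u=\sum_{k\ge0}u^k/(2k)!$ is increasing and convex on $[0,\infty)$, since its coefficients are positive. Put $a=\|W\|_F$ and

$$
U=a^2+2\langle W,X\rangle+b^2\ \ge\ \|W+X\|_F^2.
$$

As $|\langle W,X\rangle|\le ab$, the variable $U$ lies in $[(a-b)^2,(a+b)^2]$. Its mean $a^2+b^2$ is the midpoint of this interval. Let $\ell$ be an affine function that agrees with $g$ at the endpoints, so that $g\le\ell$ on the interval. Then

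$$
\mathrm E\big[\cosh\|W+X\|_F\big]\le\mathrm E[g(U)]\le\ell(\mathrm E[U])=\frac{\cosh(a-b)+\cosh(a+b)}2=\cosh a\cosh b.\qquad\square
$$

### Proof of Theorem 1

Set $b=\sqrt{(2/T)\log(2/\delta)}$ and $s=b/(4C(T-1))$. For $1\le t\le T$, define the rescaled error and noise

$$
W_t=s\,t(t-1)\Delta_{t+1},\qquad X_t=2s(t-1)(\xi_t-K).
$$

Then $W_1=0$. Since $\eta_t=2/t$, multiplying Lemma 1 by $s\,t(t-1)$ gives

$$
\|W_t\|_F\le\|W_{t-1}+X_t\|_F,\qquad 2\le t\le T. \tag{6}
$$

We have $\|K\|_F=\|\mathrm E[\xi_1]\|_F\le C$, so $\|X_t\|_F\le4sC(T-1)=b$. Given $\xi_1,\ldots,\xi_{t-1}$, the matrix $W_{t-1}$ is fixed and $X_t$ has mean zero. Thus (6) and Lemma 2, applied conditionally, yield

$$
\mathrm E\big[\cosh\|W_t\|_F\big]\le\cosh b\cdot\mathrm E\big[\cosh\|W_{t-1}\|_F\big].
$$

It follows that $\mathrm E[\cosh\|W_T\|_F]\le(\cosh b)^{T-1}\le e^{Tb^2/2}$, where $\cosh b\le e^{b^2/2}$ because $(2k)!\ge2^kk!$. By Markov's inequality,

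$$
\Pr\big[\|W_T\|_F>Tb^2\big]\le\frac{e^{Tb^2/2}}{\cosh(Tb^2)}\le2e^{-Tb^2/2}=\delta.
$$

Finally, $\|W_T\|_F=\frac{Tb}{4C}\|\Delta_{T+1}\|_F$. So with probability at least $1-\delta$ we have $\|\Delta_{T+1}\|_F\le4Cb$, which is (4).

Since $\lceil2\log_2T\rceil\ge2$, the right-hand side of (5) is always at least $48C^2\log(2/\delta)/T$. Hence (4) implies (5). $\square$

## Conclusions

We have proved the convergence theorem of Zhang et al. (2016), under its original assumptions and with a smaller bound, from two subgradient inequalities, one chord inequality, and Markov's inequality. The proof is short for two reasons: i) the regularizer cancels in Lemma 1, so neither its subgradients nor the ranks of the iterates have to be estimated; and ii) the product of error and noise enters Lemma 2 only through an affine function, so it vanishes in expectation and needs no concentration bound of its own.
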